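\documentclass[journal,11pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\HH{\mathbb{H}}
\def\Y{\mathcal{Y}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Exact Exponents of Subset Privacy:\\ Draw from Many Obfuscated Urns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subset privacy protects a categorical attribute by reporting a random set that contains its value. Suppose that $d$ attributes are protected separately, and that a joint cell probability is to be estimated within $\delta$. We determine the logarithm of the required sample size to first order, leading constant included, for every identifiable finite channel, as $1\ll\ln(1/\delta)\ll d$. Depending on the channel, the constant is a two-constants exponent of a convex set in the polydisc, the value of a linear program, or a $\chi^2$-divergence combined with a universal constant from a planar obstacle problem. The last formula is new even for binary randomized response, where the constant in the exponent was left undetermined by earlier work on population recovery. As a consequence, we obtain the exact utility--privacy tradeoff for this task. At a given size coverage, pairwise balanced subset designs have the best exponent among all per-attribute mechanisms, including those that may lie.
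\end{abstract}

\begin{IEEEkeywords}
Categorical data, Local privacy, Minimax estimation, Population recovery, Set observation.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{survey} seldom records only one attribute, and much of its value lies in how the attributes occur together. When the collector is not trusted, the simplest protection is to privatize each answer separately. The classical tool is randomized response~\cite{warner}, which sometimes replaces the answer by a false one. Wang and Ding~\cite{wd} proposed an alternative, subset privacy, in which the respondent reports a random set containing the true category. Their mechanisms coarsen the data at random in the sense of~\cite{hr}, and their product mechanism handles several attributes. They left open the optimal utility--privacy tradeoffs and the use of such data for classification. Behind both questions is a more basic one. What is the exact statistical value of a mechanism, and how much is gained by never lying?

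This paper answers that question for the basic multivariate task, the estimation of one cell of the joint table of $d$ attributes. For binary attributes the task is known as population recovery~\cite{drwy,wy}. Moitra and Saks~\cite{ms} used complex analysis to give a polynomial-time method for erased data. The closest works to ours are those of Polyanskiy, Suresh and Wu~\cite{psw} and De, O'Donnell and Servedio~\cite{dos}. For erasure probability $\epsilon$, the sample complexity at accuracy $\delta$ is $\delta^{-2\max\{1,\epsilon/(1-\epsilon)\}}$ up to logarithmic factors when $d$ is large~\cite{psw}. For the binary symmetric channel, both papers obtain $\exp(\Theta(d^{1/3}\ln^{2/3}(1/\delta)))$. Flammia and O'Donnell~\cite{fo} solved a four-letter problem by reducing it to a binary one.

Two difficulties remain. For noisy data, the known upper and lower bounds have different constants in the exponent, so they determine the sample size only up to a power. For larger alphabets, the exponent is not determined by pairs of categories, as the following example shows.

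\begin{example}[Many obfuscated urns]\label{ex:urn}
Each respondent holds one ball from each of $d$ urns. The balls have colors $1,2,3,4$, with arbitrary dependence across urns. For each ball, the collector asks whether its color lies in $\{1,2\}$, in $\{1,3\}$, or in $\{1,4\}$, choosing the question with probabilities $\pi_1,\pi_2,\pi_3$. If these are equal, any cell can be estimated from $O(\delta^{-2})$ respondents, whatever $d$ is. Now let $\pi=(0.45,0.45,0.1)$. The same rate holds if only two known colors occur. With all four colors, we will see that the exponent is strictly larger than $2$.
\end{example}

Our contributions are as follows. First, we find the exact first-order exponent of the sample complexity for every identifiable finite channel. This includes the leading constant for the binary symmetric channel. Second, we give an exact criterion for the parametric rate, and show that every identifiable independent mechanism of~\cite{wd} has a dimension-free sample complexity. Finally, we solve the utility--privacy tradeoff for cell estimation over all per-attribute channels, and deduce that decision trees can be learned from subset data under any population.

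Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} states the exponents, and Section~\ref{sec:subset} applies them to subset privacy. Section~\ref{sec:con} discusses what is left open. All proofs are in the Appendix.

\section{Formulation}\label{sec:form}
\textbf{Notation}. We write $[p]=\{1,\dots,p\}$, $\D$ for the closed unit polydisc in $\C^{p-1}$, and $\HH=\{v\in\C:\re v>0\}$. The supremum of $|f|$ on a set $K$ is $\|f\|_K$. The relation $a\sim b$ means $a/b\to1$. Throughout, $\ell=\ln(1/\delta)$. Constants, including those in $O(\cdot)$, never depend on $d$, $\delta$, the population or the cell.

\subsection{Product mechanism and sample complexity}
Let $W$ be a channel from $[p]$ to a finite set $\Y$, where $p\ge2$. Its $i$-th row is $W_i$, with support $S_i$ and expectation $\E_i$. We discard outputs that belong to no $S_i$.

\textit{Raw data}: $X\in[p]^d$ has an arbitrary unknown distribution $P$.

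\textit{Privatized data}: given $X$, the coordinates of the report $Y\in\Y^d$ are independent, with $Y_k\sim W_{X_k}$.

\begin{assumption}[Identifiability]\label{as:id}
The rows $W_1,\dots,W_p$ are linearly independent.
\end{assumption}

Without this assumption even $d=1$ is hopeless, so we impose it everywhere.

\begin{definition}[Sample complexity]
The number $n(d,\delta)$ is the least $n$ with the following property. For every cell $x\in[p]^d$, some estimator based on $n$ independent reports is within $\delta$ of $P(x)$ with probability at least $3/4$, under every $P$.
\end{definition}

\subsection{Characteristics of a channel}
Let $Z_j$ be the set of functions $\zeta:\Y\to\C$ that equal $1$ on $S_j$. We call them scores for category $j$. For $\zeta\in Z_j$, put $z(\zeta)=(\E_i\zeta)_{i\ne j}\in\C^{p-1}$. A score is an estimator of the indicator of $j$ that is never wrong when $j$ is the truth, and $z(\zeta)$ is its bias.

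\begin{definition}[Residual bias and overlap]
The residual bias and the overlap of $W$ are
\[
r=\max_j\ \min_{\zeta\in Z_j}\ \max_{i\ne j}|\E_i\zeta|,\qquad q=\max_{i\ne j}W_i(S_j).
\]
\end{definition}

Real scores suffice, so $r$ is found by linear programming. The indicator of $S_j$ shows that $r\le q\le1$. If $S_i\subseteq S_j$, then $\E_i\zeta=1$ for all $\zeta\in Z_j$. Hence $r=1$ if and only if $q=1$.

\begin{definition}[Two-constants exponent]
Consider the compact convex set
\[
K_j=\{z(\zeta):\zeta\in Z_j,\ \E_i|\zeta|^2\le1\text{ for all }i\}\subseteq\D .
\]
Let $\theta_j$ be the largest number in $[0,1]$ such that every polynomial $f$ on $\C^{p-1}$ satisfies
\begin{equation}\label{eq:two}
|f(0)|\le\|f\|_{K_j}^{\theta_j}\,\|f\|_{\D}^{1-\theta_j}.
\end{equation}
We set $\theta=\min_j\theta_j$.
\end{definition}

The number $\theta_j$ plays the role of the harmonic measure of $K_j$ seen from the origin.

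\begin{definition}[Separation]
The separation of $W$ is
\[
\chi^2=\min_j\min_\nu\ \chi^2\Bigl(\sum_{i\ne j}\nu_iW_i\,\Big\|\,W_j\Bigr),
\]
where $\nu$ ranges over distributions on $[p]\setminus\{j\}$ and $\chi^2(\cdot\|\cdot)$ is Pearson's divergence.
\end{definition}

The separation is positive by Assumption~\ref{as:id}, and it is finite exactly when $r=1$. We need one more constant, which does not depend on the channel.

\begin{definition}[Obstacle constant]
Let $U$ be the infimum of all nonnegative superharmonic functions $u$ on $\HH$ with $u(v)\ge1-|v|^2$. We set $c_*=\liminf_{s\to+\infty}sU(s)$.
\end{definition}

Appendix~\ref{app:one} shows that $4/(3\pi)\le c_*\le1$.

\section{Exact Exponents}\label{sec:main}

\begin{theorem}[Exact exponent of every channel]\label{thm:main}
Fix $W$ satisfying Assumption~\ref{as:id}. If $\ell\to\infty$ and $\ell/d\to0$, then
\[
\ln n(d,\delta)\ \sim\
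\begin{cases}
\dfrac{2}{\theta}\,\ell, & r=0,\\[3mm]
\dfrac{\ell\,\ln(d/\ell)}{\ln(1/r)}, & 0<r<1,\\[3mm]
\Bigl(\dfrac{16\,d\,\ell^2}{c_*^2\,\chi^2}\Bigr)^{1/3}, & r=1.
\end{cases}
\]
When $r=0$, we have $\theta>0$ and $n(d,\delta)\le\lceil(2/\delta)^{2/\theta}\rceil$ for all $d$ and all $\delta\in(0,1)$.
\end{theorem}

For $r=0$, let $V$ be the least worst-case variance of unbiased scores,
\[
V=\max_j\ \min_{\zeta\in Z_j:\,z(\zeta)=0}\ \max_{i\ne j}\E_i|\zeta|^2 .
\]

\begin{theorem}[Parametric threshold]\label{thm:theta}
If $r=0$, then
\[
\max\Bigl\{1,\frac q{1-q}\Bigr\}\le\frac1\theta\le\max\{1,V\}.
\]
Moreover, $\theta=1$ if and only if $V\le1$.
\end{theorem}

For the binary erasure channel, $q=\epsilon$ and $V=\epsilon/(1-\epsilon)$. We recover the exponent of~\cite{psw}. Their matching lower bound for $\epsilon>1/2$ is stated for $d$ polynomially large in $1/\delta$, whereas ours needs only $d/\ell\to\infty$. For the binary symmetric channel with flip probability $\epsilon\notin\{0,\frac12,1\}$, Theorem~\ref{thm:main} reads
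\[
\ln n(d,\delta)\sim\Bigl(\frac{16}{c_*^2}\,\frac{\epsilon(1-\epsilon)}{(1-2\epsilon)^2}\,d\ln^2\frac1\delta\Bigr)^{1/3}.
\]
This closes the gap between the upper and lower exponents of~\cite{psw,dos}.

We briefly describe the method. As in~\cite{ms,psw,dos}, the difference of two populations is encoded as a polynomial, and products of one-attribute statistics evaluate this polynomial at complex points. Those works obtain their general reduction through total variation, which loses a factor of two in the exponent. We use a $\chi^2$-type norm instead. The main step is to show that evaluation by products with bounded second moment captures this norm up to subexponential factors. For $r=0$ this follows from Gelfand's spectral radius formula, because the spectrum of the relevant algebra lies in $K_j$. For $r=1$ it follows from an integral formula of Cauchy--Leray type, and the extremal polynomial comes from the obstacle problem.

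\section{Consequences for Subset Privacy}\label{sec:subset}

\subsection{Exponents of subset designs}
We recall the mechanisms of~\cite{wd}. A \emph{conditional design} is a channel $W_i(a)=\mu_a\one\{i\in a\}$ whose outputs are subsets $a\subseteq[p]$. An \emph{independent design} draws a set without looking at the data, and reports it or its complement, whichever contains the truth. It is a conditional design with $\mu_a=\mu_{a^c}$. We call a design \emph{pairwise balanced} if $\sum_{a\ni i,j}\mu_a$ is the same for all $i\ne j$. This common value is then $q$.

\begin{theorem}\label{thm:design}
Under Assumption~\ref{as:id}, the following hold.
\begin{enumerate}
\item Every conditional design has $r<1$.
\item Every independent design has $r=0$.
\item Every pairwise balanced design has $r=0$ and $1/\theta=\max\{1,q/(1-q)\}$.
\item Every $\varepsilon$-locally differentially private channel has $r=1$.
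\end{enumerate}
\end{theorem}

The uniform design of~\cite{wd} is pairwise balanced, with $q=(2^{p-2}-p+1)/(2^{p-1}-p-1)<1/2$ for $p\ge4$. Thus $\lceil4/\delta^2\rceil$ respondents suffice for any cell and any $d$. For $p=4$, this is the estimator of~\cite{fo} in another language.

\begin{example}[Many obfuscated urns, continued]
In Example~\ref{ex:urn}, the unbiased score for a color is unique. It equals $1-1/(2\pi_k)$ on the answer to question $k$ that excludes that color. If $\pi_1\ge\pi_2\ge\pi_3>0$, this gives $V=(\pi_2^{-1}+\pi_3^{-1})/4-1$. The rate is therefore parametric exactly when $\pi_2^{-1}+\pi_3^{-1}\le8$. The choice $(0.45,0.45,0.1)$ violates this condition, although $q=0.45<1/2$.
\end{example}

\begin{example}[A design with few subsets]
Place five categories on a cycle, and report a uniformly chosen arc of three categories containing the truth. This design is identifiable. Only $\{1,2,3\}$ and $\{2,3,4\}$ exclude category $5$, so every $\zeta\in Z_5$ satisfies $\E_1\zeta+\E_4\zeta-\E_2\zeta=1$. Hence $r\ge1/3$, and the score equal to $-1$ on those two arcs attains this bound. Therefore $n(d,\delta)=(d/\ell)^{(1+o(1))\log_3(1/\delta)}$.
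\end{example}

\subsection{Optimal utility--privacy tradeoff}
Let one attribute have a distribution $w$ with positive entries, and let $Y$ denote its report. For any channel, the report confines the attribute to $A(Y)=\{i:W_i(Y)>0\}$. We call $\tau=\E\,w(A(Y))$ the size coverage. For conditional designs it is the size coverage of~\cite{wd}. The other two measures in~\cite{wd} are the mutual information and the prediction leakage, which is the best probability of guessing the attribute. We measure the statistical cost by $e(W)=\lim\ln n(d,\delta)/\ell$. By Theorem~\ref{thm:main}, this is $2/\theta$ if $r=0$, and it is infinite otherwise.

\begin{theorem}[Optimal tradeoff]\label{thm:trade}
Let $p\ge3$.
\begin{enumerate}
\item Every identifiable channel with size coverage $\tau<1$ satisfies
\[
e(W)\ge2\max\Bigl\{1,\frac{\tau-\|w\|_2^2}{1-\tau}\Bigr\},
\]
and $e(W)=\infty$ if $\tau=1$. A pairwise balanced design attains equality for all $w$ simultaneously. Such designs, with all sets of size at least two, exist for every $q\in[1/(p-1),1)$.
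\item Let $w$ be uniform and $2\le k\le p-1$. Consider all identifiable channels with size coverage at least $k/p$, or with mutual information at most $\log_2(p/k)$ bits, or with prediction leakage at most $1/k$. In each class the least exponent is
\[
2\max\Bigl\{1,\frac{k-1}{p-k}\Bigr\}.
\]
It is attained by reporting a uniform $k$-subset containing the truth.
\end{enumerate}
\end{theorem}

In particular, size coverage up to $(1+\|w\|_2^2)/2$ can be had at the parametric rate, and no per-attribute mechanism offers more at that rate.

\subsection{Classification}
Let the label be an additional attribute with values in $\{1,2\}$, privatized by the same channel. In a decision tree, each internal node reads one of the $d$ features and has $p$ children.

\begin{theorem}\label{thm:tree}
Suppose $r=0$, and let $\alpha,\beta\in(0,1)$. Under any joint distribution of features and label,
\[
O\bigl((4s/\alpha)^{2/\theta}\{s\ln(dp)+\ln(1/\beta)\}\bigr)
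\]
reports suffice to select, with probability at least $1-\beta$, a tree whose error is within $\alpha$ of the best tree with at most $s$ leaves.
\end{theorem}

In contrast, the indicator of a cell on $d'$ features is a tree with $s=(p-1)d'+1$ leaves. Under per-attribute local differential privacy, Theorem~\ref{thm:main} shows that merely estimating the error of this one tree within $1/s$ takes $\exp(\Omega(s^{1/3}))$ reports.

\section{Conclusion and Further Remarks}\label{sec:con}
We determined the exact exponent of cell estimation under every identifiable product mechanism, and used it to identify the optimal designs. For this task, the ability to rule out categories with certainty is necessary for a polynomial sample size, and balanced subsets use that ability optimally.

Some limitations should be noted. First, the channel is fixed, and privacy is measured per attribute. Mechanisms that privatize the whole record jointly are outside our comparison. Second, $\theta$ and $c_*$ are given by variational formulas. We evaluated $\theta$ for balanced designs and characterized when it equals one, but we have no closed form for general $\theta$ or for $c_*$. Finally, Theorem~\ref{thm:tree} bounds the sample size and makes no claim about computation.

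\appendices

\section{Reduction to a Norm}\label{app:red}
For $\varphi:\Y^d\to\C$, write $(W\varphi)(x)=\E[\varphi(Y)\mid X=x]$ and $\|\varphi\|_W=\max_x\E[|\varphi(Y)|^2\mid X=x]^{1/2}$. For a complex measure $\Delta$ on $[p]^d$, let $\Delta W$ be its image on $\Y^d$, and define
\[
N(\Delta)=\max_{\|\varphi\|_W\le1}\Bigl|\sum_x\Delta(x)(W\varphi)(x)\Bigr| .
\]
Let $Q$ range over distributions on $[p]^d$. The minimax theorem gives
\begin{equation}\label{eq:dual}
N(\Delta)^2=\sup_\varphi\min_Q\sum_y\bigl\{2\re(\Delta W(y)\varphi(y))-QW(y)|\varphi(y)|^2\bigr\}
=\min_Q\sum_y\frac{|\Delta W(y)|^2}{QW(y)},
\end{equation}
with $0/0=0$. The seminorm $N$ is invariant under permutations of the coordinates, and $N(\Delta)\le\|\Delta\|_1$. Taking a product $Q$ in \eqref{eq:dual} gives $N(\Delta\otimes\Delta')\le N(\Delta)N(\Delta')$. Taking a product $\varphi$ in the definition gives, for any $\zeta_1,\dots,\zeta_d:\Y\to\C$,
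\begin{equation}\label{eq:test}
\Bigl|\sum_{x'}\Delta(x')\prod_k\E_{x'_k}\zeta_k\Bigr|\le N(\Delta)\prod_k\|\zeta_k\|_W .
\end{equation}
Let $\omega(t)$ be the maximum of $|\Delta(x)|$ over all cells $x$ and all $\Delta$ with $\|\Delta\|_1\le1$ and $N(\Delta)\le t$. The next lemma is a form of the duality between Le Cam's two-point method and linear estimators~\cite{dl,jn,pw}.

\begin{lemma}\label{lem:lecam}
If $\omega(t)\le\delta/2$, then $n(d,\delta)\le\lceil t^{-2}\rceil$. If $\omega(t)>4\delta+t$, then $n(d,\delta)>t^{-2}/2$.
\end{lemma}
\begin{IEEEproof}
The set of admissible $\Delta$ is the polar of the convex hull of $\{g:\|g\|_\infty\le1\}$ and $\{W\varphi:\|\varphi\|_W\le1/t\}$. By the bipolar theorem, the indicator of $x$ equals $g+W\varphi$ with $\|g\|_\infty+t\|\varphi\|_W\le\omega(t)$. The average of $\re\varphi$ over $\lceil t^{-2}\rceil$ reports has root mean squared error at most $\omega(t)$. Chebyshev's inequality proves the first claim.

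For the second, rotate an extremal $\Delta$ and take its real part, so that $\Delta$ is real and $\Delta(x)>4\delta+t$. Let $Q$ attain the minimum in \eqref{eq:dual}, and let $s$ be the total mass of $\Delta$. Then $|s|\le\min\{t,1\}$. The measure $\Delta'=\Delta-sQ$ has mass zero and satisfies $\Delta'(x)>4\delta$ and $\sum(\Delta'W)^2/QW\le t^2$. Its positive and negative parts $\Delta'_\pm$ have the same mass $m\le1$. The distributions $P_\pm=(1-m/2)Q+\Delta'_\pm/2$ satisfy
\[
P_+(x)-P_-(x)>2\delta,\qquad\chi^2(P_+W\|P_-W)\le t^2/2 .
\]
For $n\le t^{-2}/2$ reports, the $\chi^2$-divergence is at most $e^{1/4}-1<1$, so the total variation distance is below $1/2$. No estimator can then succeed with probability $3/4$ under both.
\end{IEEEproof}

For the lower bounds, fix a category $j$. Let $f=\sum_mc_mz^m$ be a polynomial of degree at most $d$ in $(z_i)_{i\ne j}$, and put $|f|_1=\sum|c_m|$. Let $\Delta_d(f)$ be the measure that spreads the mass $c_m$ uniformly over the strings having $m_i$ coordinates equal to $i$ for each $i\ne j$. It has $\ell_1$ norm $|f|_1$, and it gives mass $f(0)$ to $(j,\dots,j)$. Write $N_d(f)=N(\Delta_d(f))$. Since $\Delta_{d+d'}(fg)$ is the symmetrization of $\Delta_d(f)\otimes\Delta_{d'}(g)$,
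\begin{equation}\label{eq:sub}
N_{d+d'}(fg)\le N_d(f)N_{d'}(g),\qquad N_d(f)\le|f|_1,\qquad N_d(1)=1 .
\end{equation}
In particular, $N_d(f)$ is nonincreasing in $d$. Lemma~\ref{lem:lecam} gives
\begin{equation}\label{eq:low}
|f(0)|>5\delta\max\{1,|f|_1\}\ \text{ and }\ N_d(f)\le t\le\delta\quad\Longrightarrow\quad n(d,\delta)>t^{-2}/2 .
\end{equation}
Suppose $f$ is fixed, $\|f\|_\D\le1$, and $a=|f(0)|\in(0,1)$. Define
\begin{equation}\label{eq:m}
m=\max\{k:a^k\ge\ell^p\delta\}\sim\ell/\ln(1/a).
\end{equation}
By Cauchy--Schwarz and Parseval, $|f^m|_1\le(m\deg f+1)^{(p-1)/2}$. Hence $f^m$ satisfies the first condition in \eqref{eq:low} for large $\ell$, and its degree is eventually at most $d$.

\section{The Case $r=0$}\label{app:zero}

\subsection{Proof of Theorem~\ref{thm:theta}}
Fix $j$, and take $\zeta\in Z_j$ with $z(\zeta)=0$ and $\E_i|\zeta|^2\le V$ for $i\ne j$. The score $a+(1-a)\zeta$ has bias $(a,\dots,a)$ and second moments at most $|a|^2+|1-a|^2V$ under $i\ne j$. So $(a,\dots,a)\in K_j$ whenever $\re s\ge V$, where $s=(1+a)/(1-a)$. If $V\le1$, then $0\in K_j$ and $\theta_j=1$. If $V>1$, apply the three-lines theorem to $f(a,\dots,a)$ on the strip $0\le\re s\le V$. At $s=1$ it gives $\theta_j\ge1/V$.

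If $V>1$, then $0\notin K_j$ for some $j$. By convexity there is an affine $f$ with $|f(0)|>\|f\|_{K_j}$. Thus $\theta<1$.

Finally, choose $i\ne j$ with $W_i(S_j)=q$, and recall that $q<1$. By Cauchy--Schwarz, every $z\in K_j$ has $|z_i-q|\le1-q$. On this disc, $\re\{(1+z_i)/(1-z_i)\}\ge q/(1-q)$. As in~\cite{psw}, we test with an exponential. For $b>0$, the function
\[
\tfrac12(1-z_i)\exp\{-b(1+z_i)/(1-z_i)\}
\]
is bounded by one and is a uniform limit of polynomials on $\D$. Inequality \eqref{eq:two} gives $e^{-b}/2\le\exp\{-\theta_jbq/(1-q)\}$. Letting $b\to\infty$ yields $1/\theta\ge q/(1-q)$.

\subsection{Upper bound in Theorem~\ref{thm:main}}
We use a polynomial version of the product property of relative extremal functions~\cite{ep}.

\begin{lemma}\label{lem:prod}
Let $K\subseteq D$ and $K'\subseteq D'$ be compact subsets of closed unit polydiscs. If both pairs satisfy \eqref{eq:two} with an exponent $\theta\in(0,1]$, then so does $K\times K'\subseteq D\times D'$.
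\end{lemma}
\begin{IEEEproof}
For $\theta=1$, apply \eqref{eq:two} in each group of variables in turn. Let $\theta<1$. For every integer $k\ge0$,
\[
|f(0)|\le\max\{e^{(1-\theta)k}\|f\|_K,\ e^{-\theta k}\|f\|_D\}.
\]
By the Hahn--Banach theorem, evaluation at $0$ equals $a_k+b_k$, where $|a_kf|\le e^{(1-\theta)k}\|f\|_K$ and $|b_kf|\le e^{-\theta k}\|f\|_D$. Put $L_0=a_0$ and $L_k=a_k-a_{k-1}=b_{k-1}-b_k$. Then $f(0)=\sum_kL_kf$, and
\[
|L_kf|\le C\min\{e^{(1-\theta)k}\|f\|_K,\ e^{-\theta k}\|f\|_D\}.
\]
Define $L'_l$ in the same way. Suppose $|f|\le1$ on $D\times D'$ and $|f|\le t$ on $K\times K'$, where $0<t\le1$. Then
\[
|f(0,0)|\le\sum_{k,l}|(L_k\otimes L'_l)f|\le C^2\sum_{m\ge0}(m+1)\min\{te^{(1-\theta)m},e^{-\theta m}\}\le C't^\theta(1+\ln(1/t)).
\]
Apply this to $f^k$, take $k$-th roots, and let $k\to\infty$.
\end{IEEEproof}

Let $\|\Delta\|_1\le1$ and $N(\Delta)\le t\le1$. For a cell $x$, consider
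\[
f(z^{(1)},\dots,z^{(p)})=\sum_{x'}\Delta(x')\prod_{k:\,x'_k\ne x_k}z^{(x_k)}_{x'_k}.
\]
We have $f(0)=\Delta(x)$ and $|f|\le1$ on $\D^p$. By \eqref{eq:test}, $|f|\le t$ on $K_1\times\dots\times K_p$. Lemma~\ref{lem:prod} gives $\omega(t)\le t^\theta$. Now take $t=(\delta/2)^{1/\theta}$ in Lemma~\ref{lem:lecam}.

\subsection{Lower bound in Theorem~\ref{thm:main}}
Fix $j$ with $\theta_j=\theta$, and put $N_\infty(f)=\lim_dN_d(f)$.

\begin{lemma}\label{lem:gelfand}
Every polynomial $f$ satisfies $\lim_mN_\infty(f^m)^{1/m}\le\|f\|_{K_j}$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:sub}, $N_\infty$ is a submultiplicative seminorm with $N_\infty(1)=1$. Dividing by its null ideal and completing, we obtain a commutative unital Banach algebra. By Gelfand's theorem~\cite[Chs.~10--11]{rudin}, the limit in the lemma is the largest modulus of a character at $f$, and characters have norm one. On polynomials, a character is evaluation at a point $z$ such that $|g(z)|\le N_\infty(g)$ for all $g$. It suffices to show that such a point lies in $K_j$.

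Let $B\subset\C^p$ consist of the vectors $(\E_i\zeta)_{i\in[p]}$, where $\|\zeta\|_W\le1$ and $\zeta$ is constant on $S_j$. This set is compact, convex and balanced. Take $g=c_j+\sum_{i\ne j}c_iz_i$, and let $\varphi_d$ attain $N_d(g)$. By averaging over permutations, we may assume that $\varphi_d$ is symmetric. Put $\zeta_d(y)=\E\varphi_d(y,Y_2,\dots,Y_d)$, where the $Y_k$ are independent with law $W_j$. Then
\[
N_d(g)=\Bigl|\sum_ic_i\E_i\zeta_d\Bigr|,
\]
and $\|\zeta_d\|_W\le1$ by Jensen's inequality. Under $W_j^{\otimes d}$, the variables $\zeta_d(Y_k)-\E_j\zeta_d$ are the projections of $\varphi_d$ onto $d$ orthogonal subspaces. Thus $\Var_j\zeta_d\le1/d$, and every limit point of $\zeta_d$ is constant on $S_j$. It follows that
\[
\Bigl|c_j+\sum_{i\ne j}c_iz_i\Bigr|\le N_\infty(g)\le\max_{b\in B}\Bigl|\sum_ic_ib_i\Bigr|\qquad\text{for all }c\in\C^p .
\]
By separation, the vector with entry $1$ at $j$ and entries $z_i$ elsewhere lies in $B$. This means that $z\in K_j$.
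\end{IEEEproof}

If $\theta=1$, the bound $n(d,\delta)\ge c\delta^{-2}$ for estimating the bias of a coin suffices. Otherwise let $\theta<\theta'<1$. There is a polynomial $f$ with $\|f\|_\D\le1$ and $a=|f(0)|>\|f\|_{K_j}^{\theta'}$. The maximum principle gives $0<a<1$. By Lemma~\ref{lem:gelfand}, after replacing $f$ with a fixed power, we have $N_{d_0}(f)\le a^{1/\theta'}$ for some $d_0$. Take $m$ from \eqref{eq:m}. Eventually $md_0\le d$, so
\[
N_d(f^m)\le a^{m/\theta'}=\delta^{(1+o(1))/\theta'}\le\delta .
\]
By \eqref{eq:low}, $\ln n(d,\delta)\ge(2/\theta'-o(1))\ell$. Let $\theta'\downarrow\theta$.

\section{The Case $0<r<1$}\label{app:mid}

\subsection{Upper bound}
For each $j$, choose a real $\zeta^j\in Z_j$ whose biases $z^j_i=\E_i\zeta^j$ satisfy $|z_i^j|\le r$. By Assumption~\ref{as:id}, there is a real $\psi^j$ with $\E_j\psi^j=0$ and $\E_i\psi^j=z^j_i$ for $i\ne j$. For $a,b\in\C$, put $\zeta^j_{a,b}=1-a(1-\zeta^j)+b\psi^j$. Then
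\[
\E_j\zeta^j_{a,b}=1,\qquad\E_j|\zeta^j_{a,b}|^2\le1+C|b|^2,\qquad\E_i\zeta^j_{a,b}=1-a+(a+b)z^j_i\quad(i\ne j).
\]
For $i\ne j$ and real $a\in(0,1]$, we have $|\E_i\zeta^j_{a,0}|<1$. Also $\E_i|\zeta^j_{a,0}|^2=1-2a(1-z_i^j)+O(a^2)$, which is below one at a small fixed $a_0>0$. By continuity, we can choose a bounded convex open set $\Omega\supset[a_0,1]$, a closed disc $\Omega_0\subset\Omega$ around $a_0$, and $b_0\in(0,1)$ with the following property. For $|b|\le b_0$ and $i\ne j$,
\[
|\E_i\zeta^j_{a,b}|\le1\quad(a\in\Omega),\qquad\E_i|\zeta^j_{a,b}|^2\le1\quad(a\in\Omega_0).
\]
Set $\rho=\sqrt{\ell/d}$, $m=\lceil\ln(4/\delta)/\ln(1/r)\rceil$ and $t=\rho^me^{-L\ell}$, where $L$ is a large constant. For $\|\Delta\|_1\le1$ and $N(\Delta)\le t$, define the polynomial
\[
G(a,b)=\sum_{x'}\Delta(x')\prod_k\E_{x'_k}\zeta^{x_k}_{a,b}=\sum_{k\ge0}g_k(a)b^k .
\]
Note that $G(1,-1)=\Delta(x)$. We have $|G|\le1$ for $a\in\Omega$ and $|b|\le b_0$. By \eqref{eq:test}, $|G|\le te^{C\ell}$ for $a\in\Omega_0$ and $|b|\le\rho$. For $k<m$, Cauchy's estimates give $|g_k|\le b_0^{-m}$ on $\Omega$ and $|g_k|\le e^{(C-L)\ell}$ on $\Omega_0$. The two-constants theorem~\cite[Sec.~4.3]{ransford} provides $\kappa>0$, depending only on $\Omega$ and $\Omega_0$, such that
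\[
|g_k(1)|\le e^{\kappa(C-L)\ell}\,b_0^{-m}.
\]
Since $m=O(\ell)$, we can fix $L$ so that $\Gamma(b)=\sum_{k<m}g_k(1)b^k$ has modulus at most $\delta/8$ on the disc $|1+b|\le1/r$. On this disc $|G(1,b)|\le1$. In the variable $s=r(1+b)$, the difference $G(1,b)-\Gamma(b)$ is bounded by $9/8$ on the unit disc and vanishes to order at least $m$ at $s=r$. Schwarz's lemma at $s=0$ gives
\[
|\Delta(x)|\le\tfrac98r^m+\tfrac18\delta<\delta/2 .
\]
By Lemma~\ref{lem:lecam}, $\ln n(d,\delta)\le m\ln(d/\ell)+O(\ell)$, as required.

\subsection{Lower bound}
Let $j$ attain $r$. The affine space $\{z(\zeta):\zeta\in Z_j\text{ real}\}$ is at distance $r$ from the origin in the maximum norm. By separation, some real linear form $\lambda(z)=\sum_{i\ne j}\lambda_iz_i$ with $\sum|\lambda_i|=1$ equals $r$ on this space. Taking $\zeta=1$ gives $\sum\lambda_i=r$. Varying $\zeta$ outside $S_j$ shows that $\sum\lambda_iW_i$ is supported on $S_j$. Hence
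\[
\sum_{i\ne j}\lambda_iW_i-rW_j=\sigma W_j
\]
for a function $\sigma$ with $\E_j\sigma=0$. The image of $\Delta_{d'}(\lambda-r)$ has density $d'^{-1}\sum_k\sigma(y_k)$ with respect to $W_j^{\otimes d'}$. By \eqref{eq:dual}, $N_{d'}(\lambda-r)\le C/\sqrt{d'}$.

Fix $a\in(0,r)$. Truncating the power series of $1/(1-rs)$ and rescaling, we obtain a polynomial $b(s)=(r-s)b_1(s)$ with $b(0)=a$ and $|b|\le1$ on the unit disc. Let $f=b\circ\lambda$. Then $\|f\|_\D\le1$ and $f(0)=a$. By \eqref{eq:sub}, $N_{d'}(f)\le C'/\sqrt{d'}$ for large $d'$. With $m$ from \eqref{eq:m},
\[
N_d(f^m)\le N_{\lfloor d/m\rfloor}(f)^m\le\bigl(C''\sqrt{m/d}\bigr)^m ,
\]
which is eventually at most $\delta$. By \eqref{eq:low}, $\ln n(d,\delta)\ge m\ln(d/m)-O(m)$. Let $a\uparrow r$.

\section{The Case $r=1$}\label{app:one}
We first bound $c_*$. By the minimum principle, $U$ dominates the Poisson integral of $(1-y^2)_+$ on the imaginary axis. This gives $c_*\ge4/(3\pi)$. For $v\in\HH$ with $|v|\le1$, the inequality of arithmetic and geometric means gives
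\[
(1-|v|^2)\,|v+\tfrac12|^2\le\tfrac14(\tfrac54+\re v)^2\le\re v+\tfrac12 .
\]
Hence $U\le\re\{1/(v+\frac12)\}$, and $c_*\le1$.

Define $T_*=\{2d\ell^2/(c_*^2\chi^2)\}^{1/3}$, so that
\begin{equation}\label{eq:T}
\tfrac12c_*T_*\sqrt{2\chi^2T_*/d}=\ell .
\end{equation}
We must show that $\ln n(d,\delta)\sim2T_*$. Below, $T\asymp T_*$ and $\rho\asymp\sqrt{T/d}$. Consequently,
\begin{equation}\label{eq:scales}
\rho\to0,\qquad T\rho\asymp\ell,\qquad\ell+\ln d=o(T),\qquad T=o(d\rho).
\end{equation}

\subsection{Upper bound}
For each $j$ there is a real function $\psi^j$ with
\[
\E_j\psi^j=0,\qquad\E_j(\psi^j)^2\le1/\chi^2,\qquad u^j_i:=\E_i\psi^j\ge1\quad(i\ne j).
\]
To construct it, let $I=\{i\ne j:S_i\subseteq S_j\}$. If $I$ is empty, set $\psi^j=0$ on $S_j$. Otherwise, let $g$ be the point of least norm in the convex hull of $\{W_i/W_j-1:i\in I\}$ in $L^2(W_j)$, and set $\psi^j=g/\|g\|^2$ on $S_j$. We have $\|g\|^2\ge\chi^2$, and the projection inequality gives $u_i^j\ge1$ for $i\in I$. A large constant value of $\psi^j$ outside $S_j$ takes care of all other $i$.

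For $i\ne j$, the function
\[
z^j_i(v)=\frac{2-v}{2+v}\,e^{-(u^j_i-1)v}
\]
is bounded by one on $\HH$, vanishes at $v=2$, and equals $1-u^j_iv+O(|v|^2)$ near $0$. By Assumption~\ref{as:id}, there are functions $e_i$ on $\Y$ with $\E_{i'}e_i=\one\{i=i'\}$. Put
\[
\zeta^j_v=1-v\psi^j+\sum_{i\ne j}\{z^j_i(v)-1+u^j_iv\}e_i .
\]
Then $\E_j\zeta^j_v=1$ and $\E_i\zeta^j_v=z^j_i(v)$. As $v\to0$ in $\HH$,
\begin{equation}\label{eq:mom}
\E_j|\zeta^j_v|^2\le1+|v|^2/\chi^2+O(|v|^3),\qquad\E_i|\zeta^j_v|^2\le1-2\re v+O(|v|^2)\quad(i\ne j).
\end{equation}

Fix $\eta\in(0,1)$, and set $T=T_*/(1-\eta)^2$ and $\rho^2=2(1-\eta)\chi^2T/d$. Let $\|\Delta\|_1\le1$ and $N(\Delta)\le e^{-T}$. The function
\[
G(v)=\sum_{x'}\Delta(x')\prod_k\E_{x'_k}\zeta^{x_k}_v
\]
is holomorphic and bounded by one on $\HH$, and $G(2)=\Delta(x)$. We may assume $G(2)\ne0$. By \eqref{eq:test} and \eqref{eq:mom}, for small $\rho$,
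\[
|G(\rho v)|\le\exp\{-T(1-|v|^2)\}\qquad(\re v\ge\eta,\ |v|\le1).
\]
Since $|\eta+(1-\eta)v|^2\le\eta+(1-\eta)|v|^2$, the nonnegative superharmonic function
\[
u(v)=-\frac{\ln|G(\rho\{\eta+(1-\eta)v\})|}{(1-\eta)T}
\]
dominates $1-|v|^2$ on $\HH$. Hence $u\ge U$. Evaluating at $v=(2/\rho-\eta)/(1-\eta)$ and using \eqref{eq:T}, we get
\[
\ln\frac1{|\Delta(x)|}\ge(1-\eta)^2(c_*-o(1))\frac{T\rho}2=\frac{(1-o(1))\,\ell}{\sqrt{1-\eta}}\ge\ell+\ln2 .
\]
Lemma~\ref{lem:lecam} gives $n(d,\delta)\le\lceil e^{2T}\rceil$. Let $\eta\downarrow0$.

\subsection{Two lemmas for the lower bound}
Let $j$ and $\nu$ attain $\chi^2$, and write $\nu(z)=\sum_{i\ne j}\nu_iz_i$. For $b\in\C^2$ and $s\in\C$, define
\[
\|b\|_*=\max\bigl\{|b_1|,\ (|b_0|^2+|b_1-b_0|^2/\chi^2)^{1/2}\bigr\},\qquad\Lambda(s)=\|(1,s)\|_* .
\]
The next proof derives and uses a case of the Cauchy--Leray formula for convex domains~\cite{range}.

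\begin{lemma}\label{lem:leray}
If $f$ is a polynomial in one variable of degree at most $d$, then
\[
N_d(f\circ\nu)\le(d+1)\sup_{s\in\C}|f(s)|\,\Lambda(s)^{-d}.
\]
\end{lemma}
\begin{IEEEproof}
Suppose $\|\zeta\|_W\le1$, and let $b_0=\E_j\zeta$ and $b_1=\sum\nu_i\E_i\zeta$. Then $|b_1|\le1$, and Cauchy--Schwarz gives $|b_1-b_0|^2\le\chi^2(1-|b_0|^2)$. So $\|b\|_*\le1$. By \eqref{eq:sub},
\begin{equation}\label{eq:pow}
N_d\bigl((\beta_0+\beta_1\nu)^d\bigr)\le\max_{\|b\|_*\le1}|\beta_0b_0+\beta_1b_1|^d .
\end{equation}
Let $\|\cdot\|\le\|\cdot\|_*$ be a norm on $\C^2$ that is smooth away from zero. The function $\varrho(s)=\ln\|(1,s)\|$ is smooth and subharmonic. Put $\alpha_s(z)=1+2\partial\varrho(s)(z-s)$. The differential of the norm at $(1,s)$ is the real part of a complex linear form $L_s$. It satisfies $|L_s(b)|\le\|b\|$ and $L_s(1,s)=e^{\varrho(s)}$, so $\alpha_s(z)=e^{-\varrho(s)}L_s(1,z)$. Therefore $\alpha_s(z)=O(1/|s|)$ for fixed $z$. By \eqref{eq:pow}, also $N_d((\alpha_s\circ\nu)^d)\le e^{-d\varrho(s)}$.

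The function $s\mapsto f(s)\alpha_s(z)^{d+1}$ equals $f(z)$ at $s=z$ and tends to zero at infinity. Moreover, $\bar\partial_s\alpha_s(z)=2(z-s)\,\partial\bar\partial\varrho(s)$. The Cauchy--Pompeiu formula gives
\[
f(z)=(d+1)\int_\C f(s)\,\alpha_s(z)^d\,\xi(ds),
\]
where $\xi$ is the measure with density $(2/\pi)\partial\bar\partial\varrho\ge0$. The case $d=0$, $f=1$ shows that $\xi$ is a probability measure. The triangle inequality yields $N_d(f\circ\nu)\le(d+1)\sup_s|f(s)|e^{-d\varrho(s)}$. Finally, in the definition of $\|\cdot\|_*$, replace the maximum of two terms by their power mean of order $2k$. This is an admissible smooth norm, and it is at least $2^{-1/(2k)}\|\cdot\|_*$. Let $k\to\infty$.
\end{IEEEproof}

\begin{lemma}\label{lem:blaschke}
For each $\eta\in(0,1/6)$ there are $M>0$ and a rational function $F$ with the following properties. On $\re v\ge-\eta$,
\begin{equation}\label{eq:F}
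|F(v)|\le1,\qquad\ln|F(v)|\le-M(1-6\eta-|v|^2).
\end{equation}
At infinity, $F(v)=1-c/v+O(|v|^{-2})$, where $0\le c\le M(c_*+\eta)$.
\end{lemma}
\begin{IEEEproof}
Let $H_\eta=\{v:\re v\ge\eta,\ |v|\le1\}$, and let $g(v,s)=\ln|(v+\bar s)/(v-s)|$ be the Green function of $\HH$. Take the infimum of the nonnegative superharmonic functions on $\HH$ that dominate $1-|v|^2$ on $H_{\eta/2}$. Let $U'$ be its lower semicontinuous regularization. By the standard properties of reduced functions~\cite[Chs.~4--5]{ag}, $U'$ is superharmonic on $\HH$ and harmonic outside $H_{\eta/2}$. It is dominated by a multiple of $g(\cdot,\frac12)$. By the Riesz decomposition, it is therefore the Green potential of a finite measure $\sigma$ on $H_{\eta/2}$.

By construction, $U'\le U$, and $U'\ge1-|v|^2$ on $H_\eta$. Since $Rg(R,s)\to2\re s$ uniformly on $H_{\eta/2}$ as $R\to+\infty$, we have $\int2\re s\,d\sigma\le c_*$.

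The continuous functions $\int\min\{g(v,s),L\}\,d\sigma(s)$ increase to $U'$ as $L\to\infty$. By compactness, one of them exceeds $1-\eta/2-|v|^2$ on all of $H_\eta$. Approximate $\sigma$ weakly by finite sums $M^{-1}\sum_k\delta_{s_k}$ with $s_k\in H_{\eta/2}$. The truncated kernel is uniformly continuous, so we can arrange that
\[
\sum_kg(v,s_k)\ge M(1-\eta-|v|^2)\ \text{ on }H_\eta,\qquad c:=\sum_k2\re s_k\le M(c_*+\eta).
\]
Let $F(v)=\prod_k(v+2\eta-s_k)/(v+2\eta+\bar s_k)$. The first bound in \eqref{eq:F} and the expansion at infinity are immediate. The second bound follows from the first unless $|v|^2<1-6\eta$. In that case $|v+2\eta|^2\le|v|^2+5\eta$, so $v+2\eta\in H_\eta$ and the bound above applies.
\end{IEEEproof}

\subsection{Lower bound}
Fix $\gamma\in(0,1)$, and take $\eta\in(0,1/6)$ so small that $\gamma^{3/2}(c_*+\eta)<c_*$. Let $F$ and $M$ be as in Lemma~\ref{lem:blaschke}. Set $T=\gamma T_*$, $\rho^2=2\chi^2T/d$ and $k=\lfloor T/M\rfloor$. Define
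\[
v(z)=\frac{2(1-z)}{1+z},\qquad h(z)=\frac{(1-z)^2}4F\bigl(v(z)/\rho\bigr)^k=\sum_{m\ge0}h_mz^m,\qquad f(z)=\sum_{m\le d}h_mz^m .
\]
We verify \eqref{eq:low} for $f\circ\nu$ in four steps, using \eqref{eq:scales} throughout.

\emph{Value at zero.} By the expansion of $F$ at infinity and \eqref{eq:T},
\[
\ln|f(0)|\ge-(1+o(1))(c_*+\eta)\frac{T\rho}2=-(1+o(1))\,\frac{\gamma^{3/2}(c_*+\eta)}{c_*}\,\ell .
\]
Thus $|f(0)|\ge\delta^{1-\kappa}$ eventually, for a constant $\kappa>0$.

\emph{Coefficients.} On the imaginary axis, $|F|\le1$ and $|F'(v)|\le C/|v|^2$. Also $|v'(z)|/|v(z)|^2=|1-z|^{-2}$. Hence $|h'|\le1+Ck\rho=O(\ell)$ on the unit circle. Cauchy--Schwarz and Parseval give $\sum|h_m|=O(\ell)$. So $|f\circ\nu|_1=O(\ell)$, and the first condition in \eqref{eq:low} holds eventually.

\emph{Truncation.} Let $R=1+\eta\rho/16$ and $|z|\le R^2$, so that $|z|^2\le1+\eta\rho/2$. If $|1+z|\ge1$, then $\re v(z)=2(1-|z|^2)/|1+z|^2\ge-\eta\rho$, and \eqref{eq:F} applies at $v(z)/\rho$. If $|1+z|<1$, then $|v(z)|>2$ and $|F(v(z)/\rho)|\le1+C\rho$. Thus $h$ is holomorphic and bounded by $e^{C\ell}$ on $|z|\le R^2$, and $|h_m|\le e^{C\ell}R^{-2m}$. It follows that
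\[
\sup_{|z|\le R}|f(z)-h(z)|\quad\text{and}\quad\sup_{|z|\ge R}|f(z)|\,|z|^{-d}
\]
are both at most $e^{C\ell}R^{1-d}/(R-1)$. This is eventually at most $e^{-T}$, because $T=o(d\rho)$.

\emph{Weighted supremum.} Since $\Lambda(z)\ge\max\{1,|z|\}$, it remains to bound $|h(z)|\Lambda(z)^{-d}$ on $|z|\le R$. If $|1-z|\ge\rho$, then
\[
|h(z)|\Lambda(z)^{-d}\le e^{C\ell}(1+\rho^2/\chi^2)^{-d/2}=e^{-(1-o(1))T}.
\]
If $|1-z|<\rho$, put $u=v(z)/\rho$. Then $\re u\ge-\eta$ and $|u|=(1+o(1))|1-z|/\rho$. Uniformly in such $z$,
\[
\ln|h(z)|\le-T(1-6\eta-|u|^2)+o(T),\qquad d\ln\Lambda(z)\ge T|u|^2-o(T).
\]

Lemma~\ref{lem:leray} now gives $N_d(f\circ\nu)\le\exp\{-(1-6\eta-o(1))T\}$, which is eventually at most $\delta$. By \eqref{eq:low},
\[
\ln n(d,\delta)\ge2(1-6\eta-o(1))\gamma T_* .
\]
Letting $\eta\downarrow0$ and then $\gamma\uparrow1$ completes the proof of Theorem~\ref{thm:main}.

\section{Proofs for Section~\ref{sec:subset}}

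\subsection{Proof of Theorem~\ref{thm:design}}
1) In a conditional design, $S_i\subseteq S_j$ implies $W_i\le W_j$ pointwise, and hence $W_i=W_j$. This contradicts Assumption~\ref{as:id}. So $r\le q<1$.

2) By Assumption~\ref{as:id}, the indicator vectors $\one_a$ with $\mu_a>0$ span $\mathbb R^p$. Since $\one_a+\one_{a^c}=\one_{[p]}$ and $\mu_a=\mu_{a^c}$, those with $j\notin a$ span $\mathbb R^p$ together with $\one_{[p]}$. They therefore span the hyperplane on which coordinate $j$ vanishes. Write $\one_{[p]\setminus\{j\}}=\sum_{a\not\ni j}c_a\one_a$. The score equal to $1-c_a/\mu_a$ on each such $a$ is unbiased.

3) Give the value $-q/(1-q)$ to every set that excludes $j$. This score is unbiased and has second moment $q/(1-q)$. Apply Theorem~\ref{thm:theta}.

4) All rows have the same support, so $q=r=1$.

\subsection{Proof of Theorem~\ref{thm:trade}}
We have
\[
\tau=\sum_{i,j}w_iw_jW_i(S_j)\le\|w\|_2^2+(1-\|w\|_2^2)\,q ,
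\]
with equality for pairwise balanced designs. If $\tau=1$, then $r=q=1$. Otherwise the display rearranges to $q/(1-q)\ge(\tau-\|w\|_2^2)/(1-\tau)$. Theorems~\ref{thm:theta} and~\ref{thm:design} give the bound and the equality. Reporting a uniform $k$-subset containing the truth has $q=(k-1)/(p-1)$, and mixtures over $2\le k\le p$ realize the stated range. A pairwise balanced design with $q<1$ is identifiable, because $\sum_a\mu_a\one_a\one_a^{\mathrm T}$ has unit diagonal and constant off-diagonal entry $q$, and so is positive definite.

For uniform $w$, we have $\E|A(Y)|=p\tau$. By Jensen's inequality, the mutual information is at least $\E\log_2(p/|A(Y)|)\ge\log_2(1/\tau)$. Likewise, the prediction leakage is at least $\E|A(Y)|^{-1}\ge1/(p\tau)$. Each constraint in the second part thus forces $\tau\ge k/p$, and the first part gives the lower bound. The uniform $k$-subset design meets all three constraints with equality.

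\subsection{Proof of Theorem~\ref{thm:tree}}
The error of a tree with at most $s$ leaves is a sum of at most $s$ probabilities of marginal cells, each on at most $s$ attributes including the label. There are at most $((d+1)p+1)^s$ such cells. By Theorem~\ref{thm:main}, each can be estimated within $\alpha/(2s)$, with probability $3/4$, from $\lceil(4s/\alpha)^{2/\theta}\rceil$ reports. Take medians over $O(s\ln(dp)+\ln(1/\beta))$ independent batches. With probability at least $1-\beta$, all these estimates are accurate simultaneously. The error of every tree is then known within $\alpha/2$, and we select the tree with the least estimated error.

\begin{thebibliography}{99}
\bibitem{warner} S.~L. Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{J. Amer. Statist. Assoc.}, vol.~60, pp.~63--69, 1965.
\bibitem{wd} G.~Wang and J.~Ding, ``Subset privacy: Draw from an obfuscated urn,'' arXiv:2107.02013, 2021.
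\bibitem{hr} D.~F. Heitjan and D.~B. Rubin, ``Ignorability and coarse data,'' \emph{Ann. Statist.}, vol.~19, pp.~2244--2253, 1991.
\bibitem{drwy} Z.~Dvir, A.~Rao, A.~Wigderson, and A.~Yehudayoff, ``Restriction access,'' in \emph{Proc. ITCS}, 2012, pp.~19--33.
\bibitem{wy} A.~Wigderson and A.~Yehudayoff, ``Population recovery and partial identification,'' in \emph{Proc. FOCS}, 2012, pp.~390--399.
\bibitem{ms} A.~Moitra and M.~Saks, ``A polynomial time algorithm for lossy population recovery,'' in \emph{Proc. FOCS}, 2013, pp.~110--116.
\bibitem{psw} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu, ``Sample complexity of population recovery,'' in \emph{Proc. COLT}, 2017, arXiv:1702.05574.
\bibitem{dos} A.~De, R.~O'Donnell, and R.~Servedio, ``Sharp bounds for population recovery,'' arXiv:1703.01474, 2017.
\bibitem{fo} S.~T. Flammia and R.~O'Donnell, ``Pauli error estimation via population recovery,'' \emph{Quantum}, vol.~5, p.~549, 2021.
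\bibitem{dl} D.~L. Donoho and R.~C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol.~19, pp.~633--667, 1991.
\bibitem{jn} A.~Juditsky and A.~Nemirovski, ``Nonparametric estimation by convex programming,'' \emph{Ann. Statist.}, vol.~37, pp.~2278--2300, 2009.
\bibitem{pw} Y.~Polyanskiy and Y.~Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.
\bibitem{ep} A.~Edigarian and E.~A. Poletsky, ``Product property of the relative extremal function,'' \emph{Bull. Polish Acad. Sci. Math.}, vol.~45, pp.~331--335, 1997.
\bibitem{rudin} W.~Rudin, \emph{Functional Analysis}, 2nd~ed. McGraw-Hill, 1991.
\bibitem{ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{range} R.~M. Range, \emph{Holomorphic Functions and Integral Representations in Several Complex Variables}. Springer, 1986.
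\bibitem{ag} D.~H. Armitage and S.~J. Gardiner, \emph{Classical Potential Theory}. Springer, 2001.
\end{thebibliography}
\end{document}
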